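# The optimal cost of adaptive surrogates for the Bayesian solution of analytic inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for an expensive forward model needs to be accurate only where the posterior lives, but that region is not known in advance. We determine how much can be gained by finding it adaptively, for every real analytic forward model. Let $d$ be the number of parameters, $r\ge1$ the maximal rank of the Jacobian, $\sigma$ the noise level, and $L=\log(1/\sigma)$. Prior-based surrogates need on the order of $L^d$ model evaluations. The optimal adaptive cost is of order $L^{d-r}$ if $r<d$, and of order $\log L$ if $r=d$. One derivative-free algorithm attains these orders without an initial guess or knowledge of $r$, and the lower bounds hold for all randomized algorithms. For injective models the algorithm uses at most $(1+o(1))\log L/\log\tau_d$ evaluations, where $\sum_{j\ge0}\tau_d^{-\binom{d+j}{d}}=1$. This constant is optimal among methods that sample from biasing distributions covering the solution, and is within a factor $1+1/d$ of optimal among all methods.

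## 1. Introduction

An inverse problem asks for the parameters of a model, given noisy observations of its output. In the Bayesian formulation the answer is a posterior distribution, and exploring that distribution requires many evaluations of the forward model. When each evaluation involves solving a differential equation, the number of evaluations determines whether the computation is feasible.

A standard remedy is to replace the forward model by a polynomial chaos or Gaussian process surrogate. The resulting posterior error is controlled by the surrogate error in a prior-weighted norm [14, 18]. Li and Marzouk [13] argued that accuracy over the whole prior is wasteful when the data are informative. They built polynomial surrogates over a sequence of biasing distributions that concentrate on the posterior, and observed large savings. They also noted that a posterior may concentrate in only some directions, and suggested reusing evaluations from earlier iterations.

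Later work has produced posterior-weighted error bounds [8] and convergence results for several adaptive designs [5, 11, 12]; see [16] for a survey. The rates proved for adaptive kernel designs in [10] match those of nonadaptive designs. Methods based on the Laplace approximation are robust to small noise once an isolated mode and its curvature are available [17]. None of these works determines the least number of evaluations needed at a given noise level.

How much, then, can adaptivity save? We answer this question for analytic forward models in the small-noise limit. The prior-based cost is $\log(1/\sigma)$ raised to the dimension of the parameter space. *Adaptivity replaces this exponent by the dimension of the set of parameters that explain the data.* That set may be disconnected or singular. When it is finite, the cost drops to order $\log\log(1/\sigma)$.

For injective models we also study the leading constant. Reusing every earlier evaluation gives convergence of order $\tau_d$ per evaluation. For $d=1$ this is the optimal order $2$ of Brent, Winograd, and Wolfe [3]. For every $d$ it exceeds the order of the multivariate secant method [15], and it needs no hypothesis on the position of the iterates; compare [2, 9]. We prove that $\tau_d$ is optimal for methods that sample from a biasing distribution covering the solution. For unrestricted methods and $d\ge2$, a gap of at most a factor $1+1/d$ remains in the constant.

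Several ingredients are borrowed. Discarding implausible parameters by means of an error bound is the idea of history matching [20] and of the optimization method in [6]. Comparing products of interpolation errors with volumes comes from the analysis of greedy algorithms [7, 21]. Our lower bounds use the Gaussian averaging technique of information-based complexity [19], and the products of linear factors in Section 4.2 extend the perturbations used in [3].

Section 2 describes the setting and states the main theorem. Section 3 presents the algorithm and bounds its cost. Section 4 proves the lower bounds, and Section 5 discusses limitations and open questions.

## 2. Bayesian inference and polynomial chaos surrogates

### 2.1. Setting

Let $Y=[-1,1]^d$, and let the prior density $\pi_0$ be bounded above and away from zero on $Y$. The data are
$$b=G(y^\dagger)+\sigma\zeta,\qquad y^\dagger\sim\pi_0,\qquad \zeta\sim N(0,I_m),$$
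with $y^\dagger$ and $\zeta$ independent. The posterior density is
$$\pi^*(y)=Z^{-1}\exp\!\big(-|G(y)-b|^2/2\sigma^2\big)\,\pi_0(y).\tag{2.1}$$
We write $L=\log(1/\sigma)$ and let $\sigma\to0$.

Fix $\gamma>1$. Let $E\subset\mathbb C^d$ be the product of $d$ filled closed ellipses with foci $\pm1$ and semiaxes summing to $\gamma$, and put $\|g\|_E=\sup_E|g|$. We call a map *analytic* if it is holomorphic near $E$ and real at real points. Every map that is real analytic near $Y$ has this property when $\gamma$ is close enough to $1$.

No lower bound can hold for a single model, since that model could be built into the algorithm. We therefore attach a small class to each model.

**Assumption 2.1.** The forward model is $G=F\circ(\mathrm{id}+f)$, where $F$ is a fixed nonconstant analytic map and $f$ is analytic with $\|f\|_E\le\delta$. Here $\delta>0$ is any sufficiently small constant.

We call such $f$ *admissible*. The choice $f=0$ gives an arbitrary analytic model. Our lower bounds hold even if $F$ is known, whereas our algorithm does not use $F$. Constants $C,c$ never depend on $\sigma$ or $f$.

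Put $Y^+=[-1-\delta,1+\delta]^d$. For small $\delta$ we have $\|G\|_E\le B:=\|F\|_E+1$. Cauchy's estimates give $|\nabla f|\le1/4$ on a fixed convex neighborhood $\Omega$ of $Y$ whose closure is interior to $E$. By contraction, $(\mathrm{id}+f)^{-1}$ maps a fixed complex neighborhood $\Omega'$ of $Y^+$ holomorphically into $\Omega$. In particular,
$$w:=y^\dagger+f(y^\dagger)\quad\text{has a density bounded by $C$ on }Y^+,\qquad b=F(w)+\sigma\zeta.\tag{2.2}$$

Let $r\ge1$ be the maximal rank of $\nabla F$, and let $k=d-r$. After reordering, write $y=(y',y'')\in\mathbb R^r\times\mathbb R^k$, where the first $r$ outputs $\bar F$ satisfy $\det\partial_{y'}\bar F\not\equiv0$. The *solution set* is
$$M_w=\{v\in Y^+:F(v)=F(w)\}.$$

**Lemma 2.2.** *Let $w$ be uniform on $Y^+$. Then $\bar F(w)$ has a density $g$ on $\mathbb R^r$, and $\dim M_w\le k$ almost surely. If $k\ge1$, then $w''$ has a conditional density $\kappa(\,\cdot\mid F(w))$ given $F(w)$.*

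*Proof.* See the Appendix. ∎

### 2.2. Surrogates

Expand $G=\sum_\alpha c_\alpha T_\alpha$ in tensor Chebyshev polynomials. Substituting $y_i=(z_i+z_i^{-1})/2$ and applying Parseval's identity on $|z_i|=\gamma$ gives $\sum_\alpha\gamma^{2|\alpha|}|c_\alpha|^2\le4^dB^2$. Hence
$$G=A\phi,\qquad \phi(y)=\big(2^dB\gamma^{-|\alpha|}T_\alpha(y)\big)_\alpha\in\ell^2,$$
for a linear map $A$ with $\|A\|\le1$. The map $\phi$ is holomorphic in the interior of $E$. Let $\Lambda$ be its Lipschitz constant on $Y$.

Given points $x_1,\dots,x_t$, let $\Pi_t$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_t)$. Define
$$\widetilde G_t=A\Pi_t\phi,\qquad P_t(y)=|\phi(y)-\Pi_t\phi(y)|.$$
Then $\widetilde G_t$ is the interpolating expansion of least weighted norm, and it is computable from $G(x_1),\dots,G(x_t)$. The function $P_t$ is $\Lambda$-Lipschitz, and
$$|G-\widetilde G_t|\le P_t\quad\text{on }Y.\tag{2.3}$$

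### 2.3. The cost of inference

An *algorithm* receives $b$ and $\sigma$, evaluates $G$ at up to $n$ points of $Y$, and returns a probability density $\nu$. It may be adaptive and randomized. Its *risk* is
$$\sup_{f\text{ admissible}}\mathbb E\,d_{\rm TV}(\nu,\pi^*),$$
where the expectation is over $y^\dagger$, $\zeta$, and the algorithm's random seed. Fix $\varepsilon\in(0,1)$. We consider the least $n$ that achieves risk at most $\varepsilon$ in three classes.

- The cost $n_{\rm ad}$ allows all algorithms.
- The cost $n_{\rm pr}$ allows *prior-based* algorithms, which choose their points without using $b$.
- The cost $n_{\rm cov}$ allows *covering* algorithms. These draw each point $x_t$ from a biasing distribution, chosen from the past, whose density is at most $s_t^{-d}$. A run is charged error $1$ unless
$$|x_t-y^\dagger|\le L^3s_t\quad\text{for every }t.\tag{2.4}$$

Condition (2.4) is a generous form of the principle in [13] that a biasing distribution should be broad enough to contain the posterior. A Gaussian with bounded condition number, centered a few standard deviations from $y^\dagger$, satisfies it with overwhelming probability.

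Let $N_j=\binom{d+j}{d}$, and define $\tau_d,\rho_d>1$ by
$$\sum_{j\ge0}\tau_d^{-N_j}=1,\qquad \rho_d^{-1}+\rho_d^{-d}=1.\tag{2.5}$$

**Theorem 2.3.** *Suppose that Assumption 2.1 holds. As $\sigma\to0$:*

*(a) $n_{\rm pr}\asymp L^d$.*

*(b) If $r<d$, then $n_{\rm ad}\asymp L^{d-r}$.*

*(c) If $r=d$, then $n_{\rm ad}\asymp\log L$.*

*(d) If $F$ is injective on $Y^+$, then*
$$(1-o(1))\frac{\log L}{\log\rho_d}\ \le\ n_{\rm ad}\ \le\ n_{\rm cov}=(1+o(1))\frac{\log L}{\log\tau_d}.$$

*Algorithm 1 attains the upper bounds in (b), (c), and (d).*

Since $r\le m$, adaptivity can lower the exponent by at most the number of observations.

The secant method has order $\rho_{d+1}$, and (2.5) gives $\tau_d>\rho_{d+1}$. Since $\rho_d^d=(1-\rho_d^{-1})^{-1}$ increases with $d$, the two constants in (d) satisfy $\log\rho_d/\log\tau_d\le1+1/d$. The first few values are as follows.

| $d$ | 1 | 2 | 3 | 4 |
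|---|---|---|---|---|
| secant order $\rho_{d+1}$ | 1.618 | 1.466 | 1.380 | 1.325 |
| $\tau_d$ | 2 | 1.550 | 1.407 | 1.334 |
| $\rho_d$ | 2 | 1.618 | 1.466 | 1.380 |

## 3. Adaptive surrogate construction

### 3.1. Adaptive algorithm

The algorithm keeps the parameters that could still explain the data, and samples near the one where the surrogate is least certain. Every evaluation is retained.

> **Algorithm 1.** *Input:* $b$, $\sigma$, $\gamma$, $B$, and a tolerance $\varepsilon\in[\sigma,1)$. Put $R=\sigma L$ and $\eta=\varepsilon\sigma/(8L)$. For $t=1,2,\dots$:
>
> 1. Form $Y_t=\{y\in Y:|\widetilde G_{t-1}(y)-b|\le P_{t-1}(y)+R\}$.
> 2. If $P_{t-1}\le\eta$ on $Y_t$, return $\widetilde G=\widetilde G_{t-1}$ and the density $\nu$ obtained by substituting $\widetilde G$ into (2.1).
> 3. Otherwise let $z_t$ maximize $P_{t-1}$ on $Y_t$, and call $q_t=P_{t-1}(z_t)$ the *score* of the step.
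> 4. Draw $x_t$ uniformly from $\{y\in Y:|y-z_t|\le q_t/(2\Lambda)\}$, and evaluate $G(x_t)$.

### 3.2. Convergence analysis

In the lemmas and propositions of this section we assume that $|\zeta|\le\sqrt L$. This event has probability tending to one.

**Lemma 3.1.** *For small $\sigma$, the output satisfies $d_{\rm TV}(\nu,\pi^*)\le\varepsilon$.*

*Proof.* Within distance $\sigma$ of $y^\dagger$ we have $|G-b|\le\sigma(\Lambda+\sqrt L)$, so $Z\ge c\sigma^{d+1}$. On the final set $Y_t$, (2.3) shows that the exact and surrogate log-likelihoods differ by at most
$$\eta(2R+3\eta)/2\sigma^2\le\varepsilon/4.$$
Outside $Y_t$, both $|G-b|$ and $|\widetilde G-b|$ exceed $R$, so both likelihoods are at most $e^{-L^2/2}$. The total variation distance is at most $Z^{-1}$ times the $L^1(\pi_0)$ distance between the likelihoods. It is therefore at most $e^{\varepsilon/4}-1+e^{-L^2/2}/Z\le\varepsilon$. ∎

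To count the steps, put $v_t=x_t+f(x_t)\in Y^+$ and $\psi=\phi\circ(\mathrm{id}+f)^{-1}$. Then $\phi(x_t)=\psi(v_t)$, and $\psi$ is holomorphic and bounded on $\Omega'$, uniformly in $f$.

**Lemma 3.2.** *For every set $I$ of steps and every step $t$,*
$$\Big|\bigwedge_{i\in I}\psi(v_i)\Big|\ge\prod_{i\in I}\frac{q_i}{2},\tag{3.1}$$
$$|F(v_t)-F(w)|\le3q_t+2R.\tag{3.2}$$
*For each fixed $q>0$, the number of scores exceeding $q$ is bounded.*

*Proof.* The Lipschitz property gives $P_{t-1}(x_t)\ge q_t/2$. The left side of (3.1) is the product of the distances from each vector to the span of its predecessors in $I$. Each distance is at least $P_{i-1}(x_i)$, which proves (3.1).

Inequality (3.2) follows by adding
$$|G(x_t)-G(z_t)|\le q_t/2,\qquad |G(z_t)-b|\le2q_t+R,\qquad |b-F(w)|\le R.$$

Finally, $P_{t-1}$ vanishes at all earlier points. Points with scores exceeding $q$ are thus $q/(2\Lambda)$-separated in $Y$. ∎

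By (3.2), points with small scores lie near the solution set. Their feature vectors then lie near a space of low dimension, and (3.1) limits how many there can be.

**Proposition 3.3.** *Fix any $w\in Y^+$ and let $k_w=\dim M_w$. Algorithm 1 uses $O(L^{k_w})$ evaluations if $k_w\ge1$, and $O(\log L)$ evaluations if $k_w=0$. The bounds are uniform in $f$ and in $\varepsilon\in[\sigma,1)$.*

*Proof.* Constants in this proof may depend on $w$. We use two facts about the compact semianalytic set $M_w$.

- By Łojasiewicz's inequality [1, Theorem 6.4], there is $\theta>0$ such that $\operatorname{dist}(v,M_w)\le C|F(v)-F(w)|^{\theta}$ on $Y^+$.
- By the uniformization theorem [1, Theorem 0.1], $M_w$ is the image of a compact real analytic manifold of dimension $k_w$ under a real analytic map. Thus $M_w$ is a finite union of sets $\chi([-1,1]^{k_w})$, with each $\chi$ real analytic near the cube.

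Consider the steps with $e^{-2a}<q_t\le e^{-a}$, where $a$ is large. For small $\sigma$ we have $R\le\eta^{1/3}\le q_t^{1/3}$. By (3.2), each such point can be written as
$$v_t=\chi(u)+h,\qquad |h|\le Ce^{-\theta a/3}.$$

The map $(u,h)\mapsto\psi(\chi(u)+h)$ is holomorphic and bounded on a fixed complex neighborhood of $[-1,1]^{k_w}\times\{0\}$. Truncate its Taylor series in $h$ at degree $\lceil15/\theta\rceil$. Then truncate the Chebyshev series in $u$ of each coefficient at degree $Ca$ in each variable. The total error is at most $Ce^{-5a}$. The retained coefficient vectors, over all $\chi$, span a subspace of $\ell^2$ of dimension at most $D=\lceil Ca^{k_w}\rceil$.

Suppose there were $2D$ such steps. Write each $\psi(v_t)$ as a bounded element of this subspace plus an error, and expand the exterior product. Every nonzero term contains at least $D$ errors. So (3.1) gives
$$(e^{-2a}/2)^{2D}\le C^{2D}e^{-5aD},$$
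which is impossible for $a\ge a_0$, where $a_0$ is a constant.

Hence each band with $a\ge a_0$ contains $O(a^{k_w})$ steps. All scores exceed $\eta\ge e^{-3L}$, and only boundedly many exceed $e^{-a_0}$. Summing over $a=2^ia_0\le3L$ completes the proof. ∎

### 3.3. Identifiable problems

List the monomials in $d$ variables in order of nondecreasing degree. The $i$-th has degree
$$\deg(i)=\#\{j\ge0:N_j<i\}.\tag{3.3}$$

**Proposition 3.4.** *Suppose that $M_w=\{w\}$ and that $\nabla F(w)$ is injective. Then Algorithm 1 uses at most $(1+o(1))\log L/\log\tau_d$ evaluations, uniformly in $f$. For fixed $\varepsilon$ and small $\sigma$, it also satisfies (2.4).*

*Proof.* The hypotheses give $|v-w|\le C|F(v)-F(w)|$ on $Y^+$. By (3.2),
$$|v_t-w|\le C(q_t+R).\tag{3.4}$$
The biasing density at step $t$ is at most $s_t^{-d}$ with $s_t=cq_t$. Since $R\le8L^2q_t/\varepsilon$, (3.4) implies (2.4) for small $\sigma$.

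The scores in $(\eta,R)$ occupy boundedly many of the bands in the preceding proof, so there are $O(1)$ of them. There are also $O(1)$ scores above any fixed $q_*>0$. Relabel the remaining steps so that
$$q_*\ge q_1\ge\dots\ge q_n\ge R.$$
Inequality (3.1) is unaffected by this relabeling.

Expand $\psi(v)=\sum_\alpha\psi_\alpha(v-w)^\alpha$. By (3.4) and Cauchy's estimates, there is a constant $K\ge1$ such that
$$|\psi_\alpha(v_i-w)^\alpha|\le C\,2^{-|\alpha|}(Kq_i)^{|\alpha|}.$$
Take $q_*\le1/K$. In the expansion of $\psi(v_1)\wedge\dots\wedge\psi(v_t)$, only terms with distinct multi-indices $\alpha_1,\dots,\alpha_t$ survive. The product $\prod_i(Kq_i)^{|\alpha_i|}$ is largest when the lowest degrees are assigned to the smallest scores. Since $\sum_\alpha2^{-|\alpha|}=2^d$, (3.1) yields
$$\prod_{i\le t}\frac{q_i}{2}\le C^t\prod_{i\le t}(Kq_i)^{\deg(t+1-i)}.$$

Put $a_i=-\log(Kq_i)$ and $S_t=\sum_{i\le t}a_i$, with $S_t=0$ for $t\le0$. Taking logarithms and using (3.3), we obtain
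$$S_t+C_1t\ge\sum_{j\ge0}S_{t-N_j},\qquad t\le n,\tag{3.5}$$
where $C_1>0$ does not depend on $q_*$.

Choose $q_*$ so small that every $a_i\ge2C_1+1$. Let $U_t=S_t-2C_1\max(t,0)$, so that $U_t\ge t$ for $1\le t\le n$. The terms $j=0,1$ show that $\sum_j(t-N_j)_+\ge2t-d-2$. Hence (3.5) gives
$$U_t\ge\sum_{j\ge0}U_{t-N_j}\qquad\text{for }2d+4\le t\le n.$$

Given $1<\tau<\tau_d$, choose $J$ with $\sum_{j\le J}\tau^{-N_j}\ge1$. The bound $U_t\ge c\tau^t$ holds for $1\le t\le\max(N_J,2d+4)$ if $c$ is small, and it then holds for all $t\le n$ by induction. On the other hand $U_n\le nL$, because $q_i\ge\sigma$. Thus $n\le(1+o(1))\log L/\log\tau$. Letting $\tau\uparrow\tau_d$ completes the proof. ∎

The same argument applies with exact data and $R=\eta=0$. Suppose that $G(y)=b$ has a unique solution in $Y$, at which the Jacobian is injective. Then the best of the first $t$ points has error at most $\exp(-(\tau_d-o(1))^t)$.

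*Proof of the upper bounds in Theorem 2.3.* Run Algorithm 1 with tolerance $\varepsilon/2$, stopping it if the budget is exhausted. By Lemma 2.2, $k_w\le k$ for almost every $w$. If $F$ is injective, then $r=d$ by the constant rank theorem, and Proposition 3.4 applies to almost every $w$.

By (2.2), we may discard a set of $w$ whose probability is arbitrarily small, uniformly in $f$, so that the bounds are uniform on the remainder. Lemma 3.1 then gives the upper bounds in (b), (c), and (d).

For (a), tensor Chebyshev interpolation of degree $CL$ in each variable has uniform error at most $\eta$. The proof of Lemma 3.1 applies with $\eta$ in place of $P_{t-1}$. ∎

## 4. Lower bounds

We choose $f$ at random and show that, at the true parameter, the algorithm's density is much smaller than the posterior density.

**Lemma 4.1.** *Uniformly over admissible $f$, we have $\pi^*(y^\dagger)\ge\sigma^{-r}/L$ with probability tending to one.*

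*Proof.* See the Appendix. ∎

Given $f$, $b$, and the seed, $y^\dagger$ has density $\pi^*$. Hence $1-d_{\rm TV}(\nu,\pi^*)$ is the conditional expectation of $\min\{1,\nu(y^\dagger)/\pi^*(y^\dagger)\}$. For any random $f$ independent of $y^\dagger$, $\zeta$, and the seed, Lemma 4.1 therefore gives
$$\text{risk}\ \ge\ \mathbb P\big(f\text{ admissible},\ \nu(y^\dagger)\le\sigma^{-3r/4}\big)-o(1).\tag{4.1}$$

We extend $F$ measurably to $\mathbb R^d$, so that the algorithm also runs when $f$ is not admissible. At each evaluation we reveal $f(x_t)$, which determines $G(x_t)$. Our fields $f$ will be Gaussian. Their conditional laws after adaptive evaluations are given by the usual formulas for fixed points, as follows by conditioning one step at a time [19].

We also use a reference law $\mathbb Q$, under which $w$ is uniform on $Y^+$ and independent of $f$. Under $\mathbb Q$ we set $b=F(w)+\sigma\zeta$ and define $y^\dagger$ by $y^\dagger+f(y^\dagger)=w$. By (2.2),
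$$\mathbb P\le C\,\mathbb Q\quad\text{on the event that $f$ is admissible.}\tag{4.2}$$

### 4.1. Partially identifiable problems and prior-based surrogates

**Proposition 4.2.** *Along any sequence $\sigma\to0$, the risk tends to one in each of the following cases:*

*(a) $k\ge1$ and the algorithm uses $n=o(L^k)$ evaluations;*

*(b) the algorithm is prior-based and uses $n=o(L^d)$ evaluations.*

*Proof.* Let $p=k$ in case (a) and $p=d$ in case (b). Put $N=\lfloor L/(4p\gamma)\rfloor$, and define
$$h(u)=N^{-p/2}\sum_{\alpha\in\{1,\dots,N\}^p}\big(\xi_\alpha\cos(\alpha\cdot u)+\xi'_\alpha\sin(\alpha\cdot u)\big),\qquad u\in\mathbb R^p,$$
with independent $N(0,I_r)$ coefficients. Take $f(y)=(\sqrt\sigma\,h(y''),0)$ in case (a), and $f(y)=(\sqrt\sigma\,h(y),0)$ in case (b). The sines and cosines are bounded by $e^{pN\gamma}\le\sigma^{-1/4}$ on $E$. So $f$ is admissible with probability tending to one.

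The $2N^p$ basis functions in $h$, including the factor $N^{-p/2}$, form a unit vector $\Theta(u)$. By orthogonality,
$$\int_{[-\pi,\pi]^p}\Theta\Theta^{\top}du=\frac{(2\pi)^p}{2N^p}\,I.$$
After $n$ evaluations, the conditional covariance of $h(u)$ is $(1-|\Pi\Theta(u)|^2)I_r$, where $\Pi$ is a projection of rank at most $n$. Let $V\subset[-\pi,\pi]^p$ be the set where the conditional variance is below $1/2$. Then
$$|V|\le Cn/N^p\to0.\tag{4.3}$$

Fix a large $K$, and let $\Gamma=\{w\in Y^+:\kappa(w''\mid F(w))\le K\}$. The volume of $Y^+\setminus\Gamma$ tends to zero as $K\to\infty$. Write $\nu''$ for the $y''$-marginal of $\nu$. If $k=0$, take $\Gamma=Y^+$ and $\nu''=1$.

*Case (a).* Work under $\mathbb Q$. Here $y^\dagger=(w'-\sqrt\sigma\,h(w''),w'')$. Both $V$ and $\nu$ are determined by $F(w)$, $\zeta$, $h$, and the seed. Given these variables, $w''$ has density $\kappa(\,\cdot\mid F(w))$. Therefore
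$$\mathbb Q(w\in\Gamma,\ w''\in V)\le CKn/N^k\to0,\qquad \mathbb E_{\mathbb Q}[\nu''(w'');\,w\in\Gamma]\le K.$$

Now condition on $w$, $\zeta$, the seed, and the revealed values. If $w''\notin V$, then $\sqrt\sigma\,h(w'')$ has density at most $C\sigma^{-r/2}$. It follows that
$$\mathbb E_{\mathbb Q}[\nu(y^\dagger);\ w\in\Gamma,\ w''\notin V]\le CK\sigma^{-r/2}.$$
Apply Markov's inequality, (4.2), and (4.1), letting first $\sigma\to0$ and then $K\to\infty$.

*Case (b).* Work under $\mathbb P$. The points and revealed values are independent of $(y^\dagger,\zeta)$, so (4.3) gives $\mathbb P(y^\dagger\in V)\to0$.

Condition on the revealed values, the seed, and $\zeta$. The output is then a function $\nu_{F(w)}$ of $F(w)$. Given also $y^\dagger=y\notin V$, we have $w''=y''$, while $w'$ has density at most $C\sigma^{-r/2}$. Thus
$$
\begin{aligned}
\mathbb E[\nu(y^\dagger);\ w\in\Gamma,\ y^\dagger\notin V]
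&\le C\sigma^{-r/2}\,\mathbb E\int_\Gamma\int\nu_{F(w)}(y',w'')\,dy'\,dw\\
&=C\sigma^{-r/2}\,\mathbb E\int_\Gamma\nu''_{F(w)}(w'')\,dw\ \le\ CK\sigma^{-r/2}.
\end{aligned}
$$
By (2.2), $\mathbb P(f\text{ admissible},\,w\notin\Gamma)\le C|Y^+\setminus\Gamma|$. We conclude as in case (a). ∎

### 4.2. Identifiable problems

Now suppose that $r=d$, and take
$$f(y)=\beta\sum_\alpha(2\gamma)^{-|\alpha|}\xi_\alpha y^\alpha,$$
with independent $N(0,I_d)$ coefficients. Let $\mathcal A$ be the event that $f$ is admissible. Since $\|f\|_E\le\beta\sum_\alpha2^{-|\alpha|}|\xi_\alpha|$, a small fixed $\beta$ makes $\mathbb P(\mathcal A)$ as close to one as we wish.

For a real polynomial $u=\beta\sum_\alpha(2\gamma)^{-|\alpha|}u_\alpha y^\alpha$, put $\|u\|^2=\sum_\alpha u_\alpha^2$. Let $\mathcal D_t$ be generated by $w$, $\zeta$, the seed, and the first $t$ revealed values. Note that $x_{t+1}$ is $\mathcal D_t$-measurable.

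The next lemma shows that a polynomial vanishing at the evaluation points leaves the solution uncertain, on the scale of the polynomial's value there.

**Lemma 4.3.** *Let $u$ be a $\mathcal D_t$-measurable polynomial that vanishes at $x_1,\dots,x_t$, with $\|u\|=1$. Let the hyperplane $H$ and the density $\nu$ be $\mathcal D_t$-measurable. Then, for $\lambda>0$,*
$$\mathbb Q\big(\mathcal A,\ \operatorname{dist}(y^\dagger,H)<\lambda|u(y^\dagger)|\big)\le C\lambda,\tag{4.4}$$
$$\mathbb E_{\mathbb Q}\big[\nu(y^\dagger)\,|u(y^\dagger)|^d;\ \mathcal A\big]\le C.\tag{4.5}$$

*Proof.* See the Appendix. ∎

**Proposition 4.4.** *Let $r=d$ and fix $\theta\in(0,1)$. The risk tends to one in each of the following cases:*

*(a) the algorithm uses $n\le(1-\theta)\log L/\log\rho_d$ evaluations;*

*(b) the algorithm is covering and uses $n\le(1-\theta)\log L/\log\tau_d$ evaluations.*

*Proof.* By adding uniformly distributed points, we may assume that exactly $n$ evaluations are made. We will construct polynomials $u_t$ as in Lemma 4.3 such that
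$$-\log|u_n(y^\dagger)|\le o(L)\tag{4.6}$$
on $\mathcal A$, apart from an event of probability $o(1)$. In case (b) this is needed only on runs satisfying (2.4), since the other runs are charged error one. By (4.5), (4.2), and Markov's inequality, (4.6) implies $\nu(y^\dagger)\le\sigma^{-o(1)}$ outside another event of probability $o(1)$. The result then follows from (4.1), since $\beta$ can be arbitrarily small.

*Case (a).* Let $H_t$ be a hyperplane through those of $x_{t-d+1},\dots,x_t$ that have positive index. Let $l_t$ be an affine function with unit gradient that vanishes on $H_t$. Obtain $u_t$ by normalizing the product $l_tl_{t-d}l_{t-2d}\cdots$, taken over positive indices. This product vanishes at $x_1,\dots,x_t$ and has norm at most $C^{t+1}$.

The hyperplane $H_{t+1}$ is $\mathcal D_t$-measurable. By (4.4), apart from an event of probability $O(n/L)$, we have on $\mathcal A$
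$$|l_{t+1}(y^\dagger)|\ge|u_t(y^\dagger)|/L\qquad\text{for all }t<n.$$
The numbers $a_t=\max\{0,-\log|l_t(y^\dagger)|\}$ therefore satisfy
$$a_{t+1}\le K+\sum_{i\ge0,\ id<t}a_{t-id},\qquad K=O(\log L).$$
By (2.5), $\sum_{i\ge0}\rho_d^{-1-id}=1$. Induction gives $a_t\le Kt\rho_d^t$, and hence
$$-\log|u_n(y^\dagger)|\le K(n+1)\rho_d^{n+1}=o(L).$$

*Case (b).* Put
$$e_t=\frac{x_t-y^\dagger}{2\sqrt d},\qquad r_t=\min(1,L^3s_t).$$
Condition (2.4) gives $|e_t|\le r_t$. Given $f$, $y^\dagger$, $\zeta$, and the past, $e_t/r_t$ has density at most $CL^{3d}$.

For a set $T$ of $t$ multi-indices among the first $n+1$, define
$$\Delta_t(T)=\det(e_i^\alpha)_{i\le t,\ \alpha\in T},\qquad \Delta_0(\emptyset)=1.$$
We first show that these determinants suffer little cancellation.

The Remez inequality [4] states that a polynomial $p$ of degree at most $n$ satisfies $\sup_{|e|\le1}|p|\le(C/|W|)^n\sup_W|p|$, for every subset $W$ of the unit ball with positive measure. The coefficients of $p$ are at most $C^n\sup_{|e|\le1}|p|$. Consequently, the subset of the unit ball where $|p|$ is less than $\lambda^n$ times the largest coefficient of $p$ has volume at most $C\lambda$.

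As a polynomial in $e_t/r_t$, the determinant $\Delta_t(T)$ has coefficients $\pm r_t^{|\alpha|}\Delta_{t-1}(T\setminus\{\alpha\})$. Take $\lambda=2^{-n}L^{-3d-1}$ and apply a union bound over $t$ and $T$. Apart from an event of probability $O(n/L)$, every run satisfying (2.4) has
$$|\Delta_t(T)|\ge\lambda^n\max_{\alpha\in T}r_t^{|\alpha|}\,|\Delta_{t-1}(T\setminus\{\alpha\})|\qquad\text{for all }t,T.$$
Iterating this inequality, and expanding the determinant for an upper bound, we obtain
$$\lambda^{nt}\max\prod_{i\le t}r_i^{|\alpha_i|}\ \le\ |\Delta_t(T)|\ \le\ t!\,\max\prod_{i\le t}r_i^{|\alpha_i|}.\tag{4.7}$$
Both maxima are over the orderings $(\alpha_1,\dots,\alpha_t)$ of $T$.

Let $u_t(y)$ be the normalized Vandermonde determinant of the first $t+1$ monomials at $y,x_1,\dots,x_t$. If this determinant vanishes identically, which (4.7) excludes, use the polynomial from case (a). Then $u_t$ is $\mathcal D_t$-measurable and vanishes at $x_1,\dots,x_t$.

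Translation acts on these monomials by a triangular matrix with unit diagonal. Up to a constant factor, we may therefore compute the determinant in the variable $(y-y^\dagger)/(2\sqrt d)$. Its coefficients in that variable are minors $\pm\Delta_t(T)$.

Let $r_{(1)}\le\dots\le r_{(t)}$ be the ordered radii. The constant coefficient is the minor that omits the constant monomial. By (4.7), its modulus is at least
$$\lambda^{nt}\prod_{i\le t}r_{(i)}^{\deg(i+1)},$$
while every coefficient has modulus at most $t!\prod_ir_{(i)}^{\deg(i)}$. The norm $\|\cdot\|$ is at most $C^{t+1}$ times the largest coefficient. By (3.3), $\deg(i+1)-\deg(i)$ equals one when $i$ is some $N_j$, and zero otherwise. Hence
$$|u_t(y^\dagger)|\ge e^{-O(\log^3L)}\prod_{j:\,N_j\le t}r_{(N_j)}.\tag{4.8}$$

Apply (4.4) to a hyperplane through $x_{t+1}$. Apart from another event of probability $O(n/L)$, we have on $\mathcal A$
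$$r_{t+1}\ge|e_{t+1}|\ge c\,|u_t(y^\dagger)|/L\qquad\text{for all }t<n.$$
Put $a_t=-\log r_t$, and let $a_{[N]}$ denote the $N$-th largest of $a_1,\dots,a_t$. Then (4.8) gives
$$a_{t+1}\le K+\sum_{j:\,N_j\le t}a_{[N_j]},\qquad K=O(\log^3L).$$

If $a_i\le Ki\tau_d^i$ for all $i\le t$, then $a_{[N]}\le Kt\tau_d^{t+1-N}$. By (2.5), the bound therefore holds for $i=t+1$ as well. A last application of (4.8) gives
$$-\log|u_n(y^\dagger)|\le K(n+1)\tau_d^{n+1}=o(L).\qquad∎$$

Propositions 4.2 and 4.4 supply all the lower bounds in Theorem 2.3, whose proof is now complete.

## 5. Conclusions

For analytic forward models, the benefit of focusing a surrogate on the posterior is governed by the rank of the Jacobian. Each direction informed by the data removes one power of $\log(1/\sigma)$ from the cost, and no algorithm can remove more. When all directions are informed, the cost is doubly logarithmic. One algorithm achieves these orders for every analytic model, and (3.5) quantifies what it gains by reusing old evaluations.

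The analysis counts only exact forward model evaluations. It does not count the optimization over the surrogate in Algorithm 1, or the sampling of the final surrogate posterior. The results are asymptotic in the noise level, and the implied constants depend on the model and the dimension.

Two questions about constants remain open. For $d\ge2$, we have not shown that $\tau_d$ is optimal among algorithms that violate (2.4), such as those that deliberately cluster or align their points. We conjecture that it is. For $r<d$, we have determined the order of the optimal cost but not its leading constant.

## Appendix. Proofs of Lemmas 2.2, 4.1, and 4.3

*Proof of Lemma 2.2.* The analytic function $\det\partial_{y'}\bar F$ is nonzero almost everywhere. Near each point where it is nonzero, $(\bar F(y),y'')$ is a coordinate chart. Since $F$ has rank $r$ there, $F$ is locally a function of $\bar F$ alone. Countably many such charts cover $Y^+$ up to a null set.

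It follows that $\bar F(w)$ has a density. On each chart, the law of $(F(w),w'')$ is absolutely continuous with respect to the product of a finite measure on $\mathbb R^m$ and Lebesgue measure on $\mathbb R^k$. The same then holds globally, which gives $\kappa$.

By the coarea formula, $\bar F^{-1}(z)\cap Y^+$ has finite $k$-dimensional Hausdorff measure for almost every $z\in\mathbb R^r$. Since $\bar F(w)$ has a density and $M_w\subset\bar F^{-1}(\bar F(w))$, we obtain $\dim M_w\le k$ almost surely. ∎

*Proof of Lemma 4.1.* Let $g_\sigma$ be the convolution of $g$ with $N(0,\sigma^2I_r)$, and let $\bar b$ consist of the first $r$ observations. Dropping the other observations and changing variables gives $Z\le C\sigma^rg_\sigma(\bar b)$.

By (2.2), $\bar b$ has density at most $Cg_\sigma$. Jensen's inequality gives
$$\mathbb P\big(g_\sigma(\bar b)>2K\big)\le2C\int(g_\sigma-K)_+\le2C\int(g-K)_+,$$
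which tends to zero as $K\to\infty$, uniformly in $\sigma$ and $f$. The claim follows from
$$\pi^*(y^\dagger)\ge c\,e^{-|\zeta|^2/2}\,\sigma^{-r}/g_\sigma(\bar b).\qquad∎$$

*Proof of Lemma 4.3.* Put $\xi=\sum_\alpha u_\alpha\xi_\alpha$ and $f^\perp=f-\xi u$. Because $u$ vanishes at the evaluation points, its coefficient vector is orthogonal to the vectors that represent those evaluations. Thus $\xi\sim N(0,I_d)$ conditionally on $\mathcal D_t$ and $f^\perp$. We fix these conditioning variables.

For each $\xi$ such that $f_\xi=f^\perp+\xi u$ is admissible, let $y_\xi$ solve $y_\xi+f_\xi(y_\xi)=w$. For two such values $\xi$ and $\tilde\xi$,
$$y_\xi-y_{\tilde\xi}+f_\xi(y_\xi)-f_\xi(y_{\tilde\xi})=(\tilde\xi-\xi)\,u(y_{\tilde\xi}).$$
Since $|\nabla f_\xi|\le1/4$ on $\Omega$, it follows that
$$\tfrac34|y_\xi-y_{\tilde\xi}|\le|\xi-\tilde\xi|\,|u(y_{\tilde\xi})|\le\tfrac54|y_\xi-y_{\tilde\xi}|.$$

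Exchanging $\xi$ and $\tilde\xi$ shows that all the values $|u(y_\xi)|$ lie within a factor $5/3$ of a single number $\omega$. If $\omega=0$, both claims are trivial. Otherwise $\xi\mapsto y_\xi/\omega$ is bi-Lipschitz with absolute constants. The conditional law of $y^\dagger$, restricted to $\mathcal A$, therefore has density at most $C\omega^{-d}$. This proves (4.5).

For (4.4), partition the $\xi$-space into unit cubes. The admissible part of each cube maps to a set of diameter at most $C\omega$. The portion of that set within distance $C\lambda\omega$ of $H$ has volume at most $C\lambda\omega^d$, so its preimage has volume at most $C\lambda$. Multiplying by the maximum of the Gaussian density on each cube and summing gives (4.4). ∎
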